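# The Exact Regeneration Gap of Variational Autoencoders under the Manifold Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Mbacke, Clerc and Germain bounded the Wasserstein distance between the data distribution and the distribution regenerated by a variational autoencoder (VAE) by the empirical reconstruction loss plus a remainder. Suppose that the data are a $K_*$-Lipschitz image of a $d$-dimensional Gaussian and that the average KL-loss is $R$. Then their remainder is at least $K_*\sqrt{2R}$, whatever the sample size $n$. We determine the smallest possible remainder, including its leading constant, jointly in $n$, $R$ and $d$, for $R\ge 1/\log n$ and $d\gtrsim\max(R,\log n)$. In high dimension, it is asymptotically $K_*R/\sqrt{8\log n}$ for $R\le4\log n$, and $K_*(\sqrt{2R}-\sqrt{2\log n})$ for larger $R$. The lower bound is attained by a standard Gaussian VAE with bounded Lipschitz constants. The upper bound rests on a new transport inequality for random mixtures on the sphere.

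## 1 Introduction

Training a VAE (Kingma and Welling, 2014) produces two numbers: an empirical reconstruction loss $\hat D$ and an average KL-loss $\hat R$. One would like them to certify that the regenerated distribution $\hat\mu$ is close to the unknown data distribution $\mu$. This amounts to bounding the *regeneration gap* $W_1(\mu,\hat\mu)-\hat D$.

The triangle inequality bounds the gap by the distance from $\mu$ to its empirical measure. For Gaussian data, that distance is of order $\sqrt d$ once $d\gtrsim\log n$. Mbacke et al. (2023, Theorem 5.3) found a bound free of the dimension. Under their manifold assumption, for a given decoder and $\beta>0$, with probability at least $1-\delta$ every encoder satisfies

$$
W_1(\mu,\hat\mu)\le \hat D+\beta\hat R+\frac{K_*^2}{2\beta}+\frac{\beta}{n}\log\frac1\delta. \tag{1}
$$

Here $\beta=n/\lambda$ in their notation. For every $\beta$, the right-hand side exceeds $\hat D+K_*\sqrt{2\hat R}$. In particular, their choice $\lambda\approx\sqrt n$ makes the last two terms $O(n^{-1/2})$, but turns the KL term into $\sqrt n\hat R$. We ask how much of this remainder is necessary.

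### 1.1 Related Works

The proof of (1) couples $\mu$ and $\hat\mu$ independently. It therefore cannot certify a value below the loss of the best constant decoder. Chen et al. (2025) extended the analysis of generation to trained decoders, again with an independent coupling and a KL term that does not decay. Futami and Fujisawa (2025) noted that such terms do not vanish, and obtained convergent bounds for vector-quantized VAEs on bounded spaces by controlling the encoder's complexity. Guarantees that pass through the empirical measure, such as those of Chakrabarty and Das (2021), inherit its dependence on the dimension (Weed and Bach, 2019).

Parametric rates are known for regularized optimal transport (Rigollet and Stromme, 2022; González-Sanz et al., 2026). There, both population marginals are fixed. Here, the encoder selects one marginal after seeing the sample.

Our upper bound combines two classical ideas. The first is the semigroup argument of Otto and Villani (2000). The second is soft covering, in which a density is split at a threshold and its lower part is handled by a variance bound (Wyner, 1975; Han and Verdú, 1993; Cuff, 2013). Steinberg and Verdú (1996) studied the simulation of sources under transport-type distances, and Bai et al. (2020) related information-constrained transport to spherical isoperimetry. Our use of information about individual samples follows Bu et al. (2020), and the conditioning step resembles correlation rounding (Raghavendra and Tan, 2012). The lower bound uses random spherical codes (Wyner, 1967) and the textbook method of signalling with nearly orthogonal vectors.

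### 1.2 Our Contributions

We identify an explicit function $\Psi$ such that the worst-case regeneration gap is $(1+o(1))K_*\Psi_{d,\log n}(R)$. Theorem 5.1 constructs VAEs with this gap, and Theorem 4.1 shows that none has a larger one. As in (1), the decoder is given and the encoder is arbitrary.

Two consequences follow. First, at a fixed KL budget the gap vanishes uniformly in the dimension, at the exact rate $(\log n)^{-1/2}$. No polynomial rate is possible. Second, the $\beta$-VAE objective (Higgins et al., 2017) has a critical weight $K_*/\sqrt{8\log n}$. Above it, the objective alone bounds $W_1(\mu,\hat\mu)$ up to a polynomially small error. Below it, the objective can fall short by order $\sqrt{\log n}$.

Section 2 fixes notation, and Section 3 gives the general transport bounds. Sections 4 and 5 contain the upper and lower bounds for VAEs. Full proofs are in the supplementary material.

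## 2 Preliminaries

### 2.1 Definitions and Notations

Norms are Euclidean and logarithms are natural. We write $W_1$ for the Wasserstein distance with Euclidean cost, $g\sharp p$ for a pushforward, and $\gamma_d$ for the standard Gaussian measure on $\mathbb R^d$.

For $d\ge3$, let $\mathbb S\subset\mathbb R^d$ be the centered sphere of radius $\sqrt{d-2}$, with uniform probability measure $\sigma$. For a probability density $h$ with respect to $\sigma$, set $\operatorname{Ent}h=\int h\log h\,d\sigma$.

### 2.2 Variational Autoencoders

A VAE consists of a latent prior $p$, an encoder $q_\phi(\cdot|x)$ and a measurable decoder $g_\theta$. In the standard VAE, $p$ is a standard Gaussian and $q_\phi(\cdot|x)$ is a diagonal Gaussian. Given $S=(x_1,\dots,x_n)\sim\mu^{\otimes n}$, write $q_i=q_\phi(\cdot|x_i)$ and

$$
\hat D=\frac1n\sum_i\mathbb E_{z\sim q_i}\|x_i-g_\theta(z)\|,\qquad
\hat R=\frac1n\sum_i\mathrm{KL}(q_i\|p),\qquad
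\hat\mu=\frac1n\sum_i g_\theta\sharp q_i .
$$

We work in the setting of (1).

**Assumption 1.** We have $\mu=g^*\sharp\gamma_d$, where $g^*$ is a $K_*$-Lipschitz map into a Euclidean space. The prior and the decoder do not depend on $S$.

### 2.3 The Rate Functions

Consider the parametrized quarter circle

$$
U_d(r)=\sqrt d\,\Big(\sqrt{1-e^{-2r/d}},\ e^{-r/d}\Big),\qquad r\ge0.
$$

Informally, its coordinates are the height and the radius of the rim of a spherical cap of measure $e^{-r}$. For $\Lambda>0$, define

$$
\Psi_{d,\Lambda}(R)=\max_{r\ge\max(R,\Lambda)}\frac Rr\,\|U_d(r)-U_d(\Lambda)\|,
\qquad
\psi_\Lambda(R)=\begin{cases}R/\sqrt{8\Lambda},&R\le4\Lambda,\\ \sqrt{2R}-\sqrt{2\Lambda},&R\ge4\Lambda.\end{cases}
$$

Part (b) of the next lemma shows that $\psi$ is the high-dimensional limit of $\Psi$.

**Lemma 2.1.**

(a) Both functions are concave and nondecreasing in $R$, and vanish at $0$.

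(b) $e^{-2\max(R,4\Lambda)/d}\,\psi_\Lambda(R)\le\Psi_{d,\Lambda}(R)\le\psi_\Lambda(R)$.

(c) $\psi_\Lambda(R)\ge R/\sqrt{8\max(R,\Lambda)}\ge\sqrt{\Lambda/8}\,\min(1,R/\Lambda)$. Also, $\psi_\Lambda(R)\ge\sqrt{2R}-\sqrt{2\Lambda}$, and $\psi_\Lambda(u^2R)\le u\psi_\Lambda(R)$ for $u\in[0,1]$.

(d) If $(1-\varepsilon)L\le\Lambda\le L$ and $\varepsilon\le1/2$, then $\Psi_{d,\Lambda}\le\Psi_{d,L}+8\varepsilon\psi_L$ and $\psi_\Lambda\le(1+8\varepsilon)\psi_L$.

## 3 A General Transport Bound for Conditional Posteriors

A single density of entropy $R$ is within distance $\sqrt{2R}$ of $\sigma$. Our first result measures what is gained by averaging $m$ such densities, each nearly uniform in conditional mean.

**Theorem 3.1.** For each $\eta\in(0,1)$, there are $c>0$ and $m_0$ such that the following holds for all $m\ge m_0$, $d\ge3$ and $R>0$. Let $h_1,\dots,h_m$ be random probability densities on $\mathbb S$, adapted to a filtration $(\mathcal F_l)$, and let $\tilde h_l=\mathbb E[h_l|\mathcal F_{l-1}]$. If

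$$
\frac1m\sum_l\mathbb E\operatorname{Ent}h_l\le R
\quad\text{and}\quad
\frac1m\sum_l\mathbb E\operatorname{Ent}\tilde h_l\le m^{-\eta}R,
$$

then

$$
\mathbb E\,W_1\Big(\frac1m\sum_lh_l\sigma,\ \sigma\Big)\le\Psi_{d,\log m}(R)+\eta\,\psi_{\log m}(R)+m^{-c}.
$$

*Proof idea.* We run the heat flow and, at every time, split each density at a height slightly below $m$. The fluxes of the lower parts cancel in the average. For the upper parts, a truncated Otto–Villani argument charges only for lowering the entropy per unit mass to about $\log m$. The truncation creates a bias, which an energy estimate shows to be of lower order.

We next derive a PAC-Bayesian statement. Let $\mathcal H$ be a standard Borel space with a prior $p$, and let $\ell:\mathcal H\times\mathbb R^d\to\mathbb R$ be measurable. Write $\mathcal T_\gamma(\nu)$ for the infimum of $\mathbb E\,\ell(z,w)$ over couplings of $z\sim\nu$ and $w\sim\gamma$. We only consider posteriors under which $\ell(\cdot,0)$ is integrable.

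**Theorem 3.2.** For each $A\ge1$ and $\eta\in(0,1)$, there are $c>0$ and $n_0$ such that the following holds. Let $n\ge n_0$, $R>0$, $\max(R,\log n)\le Ad$ and $\delta\in(0,1)$. Suppose that $\ell(z,\cdot)$ is $K$-Lipschitz for every $z$. With probability at least $1-\delta$ over $(w_i)\sim\gamma_d^{\otimes n}$, all posteriors $q_1,\dots,q_n$ with $\frac1n\sum_i\mathrm{KL}(q_i\|p)\le R$ satisfy

$$
\mathcal T_{\gamma_d}\Big(\frac1n\sum_iq_i\Big)\le\frac1n\sum_i\mathbb E_{z\sim q_i}\ell(z,w_i)+K\Big[(1+\eta)\Psi_{d,\log n}(R)+n^{-c}+\sqrt{\tfrac{2\log(1/\delta)}n}\Big].
$$

*Proof idea.* Each posterior may depend on the whole sample. We reveal the latent codes of $m=n^{1-\varepsilon}$ randomly chosen points, one at a time. The earlier codes say little about the next point, because their information is shared among almost $n$ independent points. Theorem 3.1 therefore applies to the successive Bayesian posteriors. Grouping the sample by radius reduces the Gaussian case to the sphere.

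## 4 Regeneration Guarantees under the Manifold Assumption

The results of this section allow any prior and require no regularity of either network.

**Theorem 4.1.** Let Assumption 1 hold, and let $A,\eta,n,R,d,\delta$ be as in Theorem 3.2. With probability at least $1-\delta$, every encoder with $\hat R\le R$ satisfies

$$
W_1(\mu,\hat\mu)\le\hat D+K_*\Big[(1+\eta)\Psi_{d,\log n}(R)+n^{-c}+\sqrt{\tfrac{2\log(1/\delta)}n}\Big].
$$

The next version needs neither the dimension nor a budget fixed in advance.

**Corollary 4.2.** For each $\eta\in(0,1)$, there are $c>0$ and $n_0$ such that the following holds under Assumption 1, for every $d$ and every $n\ge n_0$. With probability at least $1-\delta$, every encoder satisfies

$$
W_1(\mu,\hat\mu)\le\hat D+K_*\Big[(1+\eta)\psi_{\log n}(\hat R)+n^{-c}+\sqrt{\tfrac{2\log(1/\delta)}n}\Big].
$$

## 5 A Matching Lower Bound

**Theorem 5.1.** For each $A\ge1$ and $\eta\in(0,1)$, there are $C$ and $n_0$ such that the following holds. Let $n\ge n_0$, $K_*>0$, $R\ge1/\log n$ and $V=\max(R,\log n)\le Ad$. There exist a linear $K_*$-Lipschitz map $g^*$, a standard Gaussian prior of dimension at most $CV$, and a $CK_*$-Lipschitz decoder, all independent of $S$, with this property. With probability at least $1-2/n$, some encoder $\mathcal N(m_\phi(x),\mathbf I)$, with $m_\phi$ a $(C/K_*)$-Lipschitz map, satisfies

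$$
\hat R\le R\qquad\text{and}\qquad W_1(\mu,\hat\mu)\ge\hat D+(1-\eta)K_*\Psi_{d,\log n}(R).
$$

*Proof idea.* The encoder spends about $r$ nats on a fraction $R/r$ of the sample and nothing on the rest. Each selected point is encoded by the nearest of $e^r$ fixed directions, so it lies in a cap of measure about $e^{-r}$. A coupling with $\mu$ must supply that direction with mass $1/n$, which requires a larger cap. We place the decoder's output on the line through $U_d(\log n)$ and $U_d(r)$. The two costs then differ by the full distance between these points.

We can now state the optimal version of (1).

**Corollary 5.2.** Fix $\delta\in(0,1)$ and $b>0$, and set $\beta=bK_*/\sqrt{8\log n}$. Let $\Gamma_n$ be the infimum of the numbers $\Gamma$ such that, in every instance of Assumption 1, with probability at least $1-\delta$ all encoders satisfy $W_1(\mu,\hat\mu)\le\hat D+\beta\hat R+\Gamma$.

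1. If $b>1$, then $\Gamma_n\le K_*n^{-c}$ for some $c>0$ and all large $n$.
2. If $b<1$, then $\Gamma_n=(1/b-1+o(1))K_*\sqrt{2\log n}$.

In this parametrization, the term $K_*^2/(2\beta)$ of (1) equals $(1/b)K_*\sqrt{2\log n}$. To leading order, one can subtract exactly $K_*\sqrt{2\log n}$ from it, stopping at zero.

## 6 Discussion and Conclusion

**Generation.** For a given decoder, the generation bound of Mbacke et al. (2023, Theorem 5.4) needs no KL term. Let $\mu_n$ be the empirical measure. Convexity and Gaussian concentration give $W_1(\mu,g_\theta\sharp p)\le W_1(\mu_n,g_\theta\sharp p)+K_*\sqrt{2\log(1/\delta)/n}$ with probability at least $1-\delta$. Moreover, $W_1(\mu_n,g_\theta\sharp p)\le\hat D+W_1(\hat\mu,g_\theta\sharp p)$. The slow rate in Theorem 5.1 thus comes from the dependence of $\hat\mu$ on the sample.

**The squared loss.** If $\|g_\theta\|\le B$, Theorem 3.2 applies to $\ell(z,w)=\|g_\theta(z)\|^2-2\langle g^*(w),g_\theta(z)\rangle$ with $K=2BK_*$. It then bounds $W_2^2(\mu,\hat\mu)$ in terms of the mean squared reconstruction error. The only extra term is $\mathbb E_\mu\|x\|^2-\frac1n\sum_i\|x_i\|^2$, which has mean zero and does not involve the VAE.

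**Limitations.** As with (1), a trained decoder must be evaluated on held-out data. Our results are asymptotic, and $c$ and $n_0$ are not optimized for numerical use. We do not determine the exact gap when $d=o(\max(R,\log n))$, although Corollary 4.2 still holds there. The lower bound concerns guarantees with coefficient one on $\hat D$.

**Conclusion.** The KL-loss does yield a vanishing, dimension-free regeneration gap under the manifold assumption. The decay is logarithmic, and standard Gaussian VAEs show that even its leading constant cannot be improved.

---

# Supplementary Material

## A Preliminaries

We call a quantity *negligible* if it is at most $n^{-c}$ for all large $n$, where $c>0$ and the threshold depend only on $A$, $\eta$ and an auxiliary constant $\varepsilon$. In Section B.1, $m$ replaces $n$.

**Gaussian concentration.** If $f$ is 1-Lipschitz and $\gamma$ is a standard Gaussian measure, then $\log\mathbb E_\gamma e^{t(f-\mathbb E_\gamma f)}\le t^2/2$ for all $t$ (Boucheron et al., 2013, Theorem 5.5). Hence $\gamma(f>\mathbb E_\gamma f+t)\le e^{-t^2/2}$ for $t\ge0$. By Jensen's inequality, every probability measure $\pi\le\gamma/s$ also satisfies

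$$
\mathbb E_\pi f\le\mathbb E_\gamma f+\sqrt{2\log(1/s)}. \tag{A.1}
$$

**Arcs and chords.** Set

$$
\alpha(r)=\sqrt d\arccos e^{-r/d},\qquad \chi(x)=2\sqrt d\,\sin\min\Big(\frac{x}{2\sqrt d},\frac\pi2\Big).
$$

Both functions are concave and nondecreasing, $\chi$ is 1-Lipschitz, and

$$
\frac{e^{-r/d}}{\sqrt{2r}}\le\alpha'(r)=\frac1{\sqrt{d(e^{2r/d}-1)}}\le\frac1{\sqrt{2r}}. \tag{A.2}
$$

For $r\ge\Lambda$, we have $\|U_d(r)-U_d(\Lambda)\|=\chi(\alpha(r)-\alpha(\Lambda))$. Since $\mathbb S$ has radius below $\sqrt d$, two of its points at geodesic distance $x$ are at Euclidean distance at most $\chi(x)$.

**The heat flow.** Let $P_t=e^{t\Delta}$ on $\mathbb S$, and let $\mathcal I(f)=4\int|\nabla\sqrt f|^2d\sigma$. The sphere $\mathbb S$ has Ricci curvature 1 and satisfies $CD(1,d)$. The logarithmic entropy–energy inequality (Bakry et al., 2014, Theorem 6.8.1) states that $\operatorname{Ent}f\le\frac d2\log(1+\mathcal I(f)/d)$ for probability densities $f$ with $\sqrt f$ of finite energy. Equivalently,

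$$
\mathcal I(f)\ge\alpha'(\operatorname{Ent}f)^{-2}\ge2\operatorname{Ent}f. \tag{A.3}
$$

Since $\frac{d}{dt}\operatorname{Ent}P_th=-\mathcal I(P_th)$, it follows that $\operatorname{Ent}P_th\le e^{-2t}\operatorname{Ent}h$.

Let $W^g$ be the order-one Wasserstein distance for the geodesic metric. Differentiating $\int uP_th\,d\sigma$ for 1-Lipschitz $u$, and then using Cauchy–Schwarz and (A.3), gives the Otto–Villani estimate

$$
W^g(h\sigma,\sigma)\le\int_0^\infty\|\nabla P_th\|_1dt\le\int_0^\infty\sqrt{\mathcal I(P_th)}\,dt\le\alpha(\operatorname{Ent}h)\le\sqrt{2\operatorname{Ent}h}. \tag{A.4}
$$

**Proof of Lemma 2.1.** Direct maximization gives

$$
\psi_\Lambda(R)=\max_{0\le s\le1}\big(\sqrt{2sR}-s\sqrt{2\Lambda}\big)=\max_{r\ge\max(R,\Lambda)}\frac Rr\big(\sqrt{2r}-\sqrt{2\Lambda}\big),
$$

with the last maximum attained at $r=\max(R,4\Lambda)$. This and the definition of $\psi$ give (c), and (a) for $\psi$.

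The function $G(r)=\chi(\alpha(r)-\alpha(\Lambda))$ is concave, increasing and bounded on $[\Lambda,\infty)$, and $G(\Lambda)=0$. So $G(r)/r$ has a maximizer $r_*$, where $G'(r_*)=G(r_*)/r_*$, and is nonincreasing afterwards. Thus $\Psi_{d,\Lambda}$ equals the tangent line on $[0,r_*]$ and equals $G$ beyond. This proves (a).

The upper bound in (b) follows from (A.2) and $\chi(x)\le x$. For the lower bound, take $r=\max(R,4\Lambda)$, and use (A.2) together with $\chi'\ge e^{-r/d}$ on $[0,\alpha(r)]$.

For (d), note that $G(r)\le\chi((\alpha(r)-\alpha(L))_+)+\varepsilon\sqrt{2L}$. By (c), every admissible $r$ satisfies $R/r\le2\min(1,R/L)\le2\sqrt{8/L}\,\psi_L(R)$. This proves the first claim. The same argument with $\alpha(r)=\sqrt{2r}$ and $\chi(x)=x$ proves the second. ∎

## B Proofs of the results in Section 3

For $M\ge e^5$, set

$$
\Lambda=\log M-4,\qquad F(x)=(\sqrt x-\sqrt M)_+^2 .
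$$

The derivative $F'(x)=(1-\sqrt{M/x})_+$ is Lipschitz and nondecreasing. We begin with a truncated form of (A.4).

**Lemma B.1.** Let $h$ be a smooth positive density, $H=\operatorname{Ent}h$ and $s_0=\int F(h)\,d\sigma$. Then $s_0\le\min(1,H/\Lambda)$ and

$$
\int_0^\infty\|\nabla F(P_th)\|_1dt\le s_0\big[\alpha(H/s_0)-\alpha(\Lambda)\big]\le\psi_\Lambda(H).
$$

The middle expression is read as $0$ when $s_0=0$.

*Proof.* Let $\Phi(x)=x\log(x/M)-x+M$ for $x\ge M$, and $\Phi(x)=0$ otherwise. We claim that

$$
\Phi(x)+\Lambda F(x)\le x\log x-x+1,\qquad \Phi\le F\cdot\big(2+\log4+\log_+(F/M)\big). \tag{B.1}
$$

Both inequalities are clear for $x\le M$. For $x>M$, the first follows from $F(x)\le x-M$, $\Lambda\le\log M$ and $M-M\log M\le1$. For the second, write $x=Mu^2$ with $u>1$. Then

$$
\frac{d\Phi/du}{dF/du}=\frac{2u\log u}{u-1}\le2+2\log u.
$$

The last expression increases with $u$, so $\Phi\le(2+2\log u)F$. Now use $u\le2\max(1,u-1)$ and $F/M=(u-1)^2$.

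Define

$$
f_t=F(P_th),\qquad s_t=\int f_t\,d\sigma,\qquad E_t=\int\Phi(P_th)\,d\sigma,\qquad J_t=\int_{P_th>M}\frac{|\nabla P_th|^2}{P_th}\,d\sigma.
$$

Then $E_t'=-J_t$ and $\mathcal I(f_t)=J_t$. Jensen's inequality gives $s_t\le s_0\le1$. The first part of (B.1) gives $E_0+\Lambda s_0\le H$.

If $s_t=0$, then $\nabla f_t=0$. Otherwise, put $y=f_t/(s_tM)\ge f_t/M$. The function $f_t$ vanishes outside a set of measure at most $1/M$, and $y\log y\ge-1/e$. Hence

$$
\int f_t\log\frac{f_t}{s_t}\,d\sigma\ge s_t\log M+\int f_t\log_+\frac{f_t}M\,d\sigma-\frac{s_t}e\ge E_t+\Lambda s_t,
$$

where we used (B.1) and $2+\log4+1/e<4$. Thus $\operatorname{Ent}(f_t/s_t)\ge\Lambda+E_t/s_0$. By Cauchy–Schwarz and (A.3) applied to $f_t/s_t$,

$$
\|\nabla f_t\|_1\le\sqrt{s_tJ_t}\le J_t\,\alpha'(\Lambda+E_t/s_0)=-\frac d{dt}\Big[s_0\,\alpha(\Lambda+E_t/s_0)\Big].
$$

Integrating and using $\Lambda+E_0/s_0\le H/s_0$ gives the first inequality. The second follows from (A.2). ∎

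### B.1 Proof of Theorem 3.1

Write $L=\log m$, $\kappa=m^{-\eta}R$, $\bar h=\frac1m\sum_lh_l$ and $\langle X_l\rangle=\frac1m\sum_l\mathbb EX_l$.

We may replace $h_l$ by $(1-\tau)P_\tau h_l+\tau$ and let $\tau\downarrow0$ at the end. This preserves both hypotheses. It makes the densities smooth and positive, with deterministic bounds on their derivatives, which justifies the differentiations below.

If $R\ge L^2$, then (A.4), convexity of $W_1$ and Jensen's inequality give

$$
\mathbb EW_1(\bar h\sigma,\sigma)\le\chi(\alpha(R))\le\Psi_{d,L}(R)+\sqrt{2L}.
$$

For large $m$, the last term is at most $\eta\psi_L(R)$. So assume that $R\le L^2$. Then $\kappa$ is negligible.

Set $\varepsilon=\eta/20$, $M=m^{1-\varepsilon}$ and $T=\log(1/\varepsilon)$. For large $m$, we have $(1-2\varepsilon)L\le\Lambda\le L$. Define

$$
f_{l,t}=F(P_th_l),\qquad v_{l,t}=P_th_l-f_{l,t},\qquad a_{l,t}=\mathbb E[f_{l,t}|\mathcal F_{l-1}].
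$$

Then

$$
P_th_l=f_{l,t}+\big(v_{l,t}-\mathbb E[v_{l,t}|\mathcal F_{l-1}]\big)+P_t\tilde h_l-a_{l,t}. \tag{B.2}
$$

Let $s=\langle\int f_{l,0}\,d\sigma\rangle$. By Lemma B.1, $s\le\bar s:=\min(1,R/\Lambda)$. By the first inequality of (A.4), we can bound $\mathbb EW^g(\bar h\sigma,\sigma)$ by integrating the gradients of the four terms of (B.2), averaged over $l$.

**Step 1: the upper parts.** The map $(s,H)\mapsto s\alpha(H/s)$ is concave, and nondecreasing in $H$. By Lemma B.1, the first term contributes at most

$$
W_0:=s\big[\alpha(R/s)-\alpha(\Lambda)\big]\le\sqrt{2sR}.
$$

**Step 2: the middle terms.** Since $1-F'(x)\le\sqrt{M/x}$, we have $\|\nabla v_{l,t}\|_2^2\le M\,\mathcal I(P_th_l)$. Let $\bar H(t)=\langle\operatorname{Ent}P_th_l\rangle$, so that $-\bar H'=\langle\mathcal I(P_th_l)\rangle\ge2\bar H$. By orthogonality of martingale differences, the second term contributes at most

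$$
\sqrt{M/m}\int_0^\infty\sqrt{-\bar H'(t)}\,dt\le\sqrt{2MR/m}.
$$

By (A.4), the third term contributes at most $\sqrt{2\kappa}$. Both bounds are negligible.

**Step 3: the bias.** For late times, conditional Jensen, Lemma B.1 applied to $P_Th_l$, and Lemma 2.1(c) give

$$
\Big\langle\int_T^\infty\|\nabla a_{l,t}\|_1dt\Big\rangle\le\psi_\Lambda(e^{-2T}R)\le\varepsilon\psi_\Lambda(R).
$$

For early times, drop the indices. Since $F'$ is nondecreasing, integration by parts gives $\int\zeta\,\partial_tf\,d\sigma\le-\int\nabla\zeta\cdot\nabla f\,d\sigma$ for every Lipschitz $\zeta\ge0$. Take $\zeta=\log(1+a/\bar s)$, which is $\mathcal F_{l-1}$-measurable. With $\Theta(x)=\int_0^x\log(1+y/\bar s)\,dy$, we obtain

$$
\frac d{dt}\mathbb E\int\Theta(a)\,d\sigma=\mathbb E\int\zeta\,\partial_tf\,d\sigma\le-\mathbb E\int\frac{|\nabla a|^2}{a+\bar s}\,d\sigma.
$$

At time zero, $a\le\tilde h$, so

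$$
\Theta(a)\le a\log(1+e/\bar s)+\tilde h\log_+(\tilde h/e)\le a\log(4/\bar s)+\tilde h\log\tilde h-\tilde h+1.
$$

Therefore

$$
\Big\langle\int_0^\infty\!\!\int\frac{|\nabla a|^2}{a+\bar s}\,d\sigma\,dt\Big\rangle\le\bar s\log(4/\bar s)+\kappa.
$$

Also, $\langle\int(a+\bar s)\,d\sigma\rangle\le2\bar s$ at all times. By Cauchy–Schwarz,

$$
\Big\langle\int_0^T\|\nabla a_{l,t}\|_1dt\Big\rangle\le\bar s\sqrt{2T\log(4/\bar s)}+\sqrt{2T\kappa}.
$$

If $2T\log(4/\bar s)\le\varepsilon^2\Lambda/8$, the first summand is at most $\varepsilon\psi_\Lambda(R)$ by Lemma 2.1(c). Otherwise $\bar s\le4e^{-\varepsilon^2\Lambda/(16T)}$, and that summand is at most $\sqrt{8T\bar s}$, which is negligible. Steps 1–3 thus give

$$
\mathbb EW^g(\bar h\sigma,\sigma)\le W_0+2\varepsilon\psi_\Lambda(R)+\text{negligible}. \tag{B.3}
$$

**Step 4: from arcs to chords.** Use (B.2) at $t=0$, where $a\ge0$ and $v_{l,0}^2\le4Mh_l$. Martingale orthogonality and Pinsker's inequality give

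$$
\mathbb E\int(\bar h-1)_+d\sigma\le s+e_1,\qquad e_1:=2\sqrt{M/m}+\sqrt{\kappa/2}. \tag{B.4}
$$

Suppose that two probability measures have total variation distance $b$ and $W^g$-distance $u$. Leave their common mass in place and transport the rest optimally. By Jensen's inequality, their $W_1$-distance is at most $X(b,u):=b\chi(u/b)$, where $X(0,u)=0$.

The function $X$ is concave, nondecreasing in each variable, and 1-Lipschitz in $u$. If $s>0$, then

$$
X(s+e_1,W_0)-X(s,W_0)\le W_0\min(1,e_1/s)\le\sqrt{2e_1R},
$$

which is negligible. Moreover, $X(s,W_0)\le\Psi_{d,\Lambda}(R)$, by taking $r=R/s$ in the definition of $\Psi$. If $s=0$, then $X(s+e_1,W_0)=0$. In both cases, (B.3) and (B.4) imply

$$
\mathbb EW_1(\bar h\sigma,\sigma)\le\Psi_{d,\Lambda}(R)+2\varepsilon\psi_\Lambda(R)+\text{negligible}.
$$

By Lemma 2.1(d), the first two terms sum to at most $\Psi_{d,L}(R)+20\varepsilon\psi_L(R)$. ∎

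### B.2 Proof of Theorem 3.2

From now on, $L=\log n$ and $\hat q=\frac1n\sum_iq_i$. We use two standard properties of $\mathcal T$. It is jointly convex in its two marginals. If $\ell$ is 1-Lipschitz in $w$, gluing couplings gives $\mathcal T_\gamma(\nu)\le\mathcal T_{\gamma'}(\nu)+W_1(\gamma,\gamma')$.

**Lemma B.2.** Let $\eta\in(0,1)$, and let $\ell$ be bounded on $\mathcal H\times\mathbb S$ and 1-Lipschitz in its second argument. Let $\omega_1,\dots,\omega_n$ be iid from $\sigma$. Let the $q_i$ be measurable functions of this sample, with $\frac1n\sum_i\mathbb E\,\mathrm{KL}(q_i\|p)\le R$. Then

$$
\mathbb E\Big[\mathcal T_\sigma(\hat q)-\frac1n\sum_i\mathbb E_{z\sim q_i}\ell(z,\omega_i)\Big]\le\Psi_{d,L}(R)+\eta\psi_L(R)+\text{negligible}.
$$

*Proof.* By continuity, we may assume that $R>0$. Given the sample, draw $z_i\sim q_i$ independently. Reorder the pairs $(\omega_i,z_i)$ by an independent uniform permutation, and call the results $(\omega_l',z_l')$. These pairs are exchangeable, and the $\omega'_l$ are iid from $\sigma$.

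Let $Y$ consist of the sample and the permutation. Given $Y$, the $z_l'$ are independent. The variational bound on mutual information, with reference measure $p$, gives $I(Y;z_l'\mid z'_{<l})\le R$. By exchangeability, independence of the $\omega_j'$ and the chain rule,

$$
(n-l+1)\,I(\omega_l';z'_{<l})=\sum_{j\ge l}I(\omega_j';z'_{<l})\le I(Y;z'_{<l})\le(l-1)R.
$$

Let $m=\lfloor n^{1-\varepsilon}\rfloor$ and $R'=nR/(n-m)$. For $l\le m$, it follows that

$$
I(\omega'_l;z'_{<l})\le\frac mnR'\le m^{-\varepsilon}R',\qquad I(\omega'_l;z'_{\le l})\le\frac mnR'+R=R'.
$$

Let $\mathcal F_l$ be generated by $z'_{\le l}$, and let $h_l$ be the conditional density of $\omega_l'$ given $\mathcal F_l$. Then $\tilde h_l$ is the conditional density of $\omega'_l$ given $\mathcal F_{l-1}$. The two mutual informations above are $\mathbb E\operatorname{Ent}\tilde h_l$ and $\mathbb E\operatorname{Ent}h_l$. So Theorem 3.1 applies, with parameters $\varepsilon$ and $R'$.

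The measure $\nu=\frac1m\sum_{l\le m}\delta_{z_l'}$ has conditional mean $\hat q$ given the original sample. It is coupled to $\bar h\sigma$ by $\frac1m\sum_l\delta_{z'_l}\otimes h_l\sigma$. Therefore

$$
\mathbb E\mathcal T_\sigma(\hat q)\le\mathbb E\mathcal T_\sigma(\nu)\le\frac1m\sum_{l\le m}\mathbb E\,\ell(z_l',\omega_l')+\mathbb EW_1(\bar h\sigma,\sigma).
$$

The first term on the right is the expected empirical loss. For large $n$, we have $R'\le(1+\varepsilon)R$ and $\log m\ge(1-2\varepsilon)L$. Theorem 3.1 and Lemma 2.1 bound the second term by $\Psi_{d,L}(R)+O(\varepsilon)\psi_L(R)$ plus a negligible quantity. Take $\varepsilon$ to be a small multiple of $\eta$. ∎

*Proof of Theorem 3.2.* Rescale so that $K=1$. Subtracting $\ell(z,0)$ changes both sides equally, so assume that $\ell(z,0)=0$. Let

$$
Z(w_1,\dots,w_n)=\sup_q\Big[\mathcal T_{\gamma_d}(\hat q)-\frac1n\sum_i\mathbb E_{z\sim q_i}\ell(z,w_i)\Big],
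$$

where the supremum is over tuples satisfying the KL budget. This is a finite supremum of $n^{-1/2}$-Lipschitz functions on $\mathbb R^{nd}$. By Gaussian concentration, it suffices to show that $\mathbb EZ\le(1+\eta)\Psi_{d,L}(R)+\text{negligible}$.

By equicontinuity, a countable subfamily has the same supremum. So measurable near-maximizers exist, and it suffices to bound the expectation of the bracket for each measurable, countably valued choice of $q$.

Let $t_i$ be the projection of $\|w_i\|$ onto the interval with center $\mathbb E\|w_1\|$ and radius $\varepsilon\sqrt L$. Sort the indices by $t_i$, and cut them into consecutive blocks of sizes between $k=\lceil n^{1-\varepsilon}\rceil$ and $2k$. For a block $B$, let $t_B=\max_{i\in B}t_i$, and let $\sigma_B$ be uniform on the sphere of radius $t_B$. For $i\in B$, set $w_i^\circ=t_Bw_i/\|w_i\|$. Telescoping over blocks and Gaussian concentration give

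$$
\mathbb E\,\frac1n\sum_i\|w_i-w_i^\circ\|\le\frac{4k\varepsilon\sqrt L}n+3n^{-\varepsilon^2/2},
$$

which is negligible.

Let $Q$ be the distribution function of $\|w_1\|$. The expected $W_1$-distance between its law and the empirical law of the norms is at most

$$
n^{-1/2}\int\sqrt{Q(1-Q)}\le n^{-1/2}\int_{\mathbb R}e^{-t^2/4}dt\le4n^{-1/2}.
$$

Transporting radially, we conclude that $\mathbb EW_1(\gamma_d,\sum_B\frac{|B|}n\sigma_B)$ is negligible. So, up to an error with negligible expectation, the bracket in $Z$ is at most

$$
\sum_B\frac{|B|}n\Big[\mathcal T_{\sigma_B}\Big(\frac1{|B|}\sum_{i\in B}q_i\Big)-\frac1{|B|}\sum_{i\in B}\mathbb E_{z\sim q_i}\ell(z,w_i^\circ)\Big].
$$

Condition on all the norms, which determine the blocks. For each $B$, condition further on the directions outside $B$. The points $w_i^\circ$, $i\in B$, are then iid from $\sigma_B$. Let $R_B$ be the conditional expectation of the block's average KL-loss.

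Rescaling to $\mathbb S$ multiplies the Lipschitz constant by $t_B/\sqrt{d-2}$. Since $d\ge L/A$, this factor is at most $1+2\varepsilon\sqrt A$ for large $n$. By Lemmas B.2 and 2.1(d), the block's bracket has conditional expectation at most

$$
(1+2\varepsilon\sqrt A)\big[\Psi_{d,L}(R_B)+O(\varepsilon)\psi_L(R_B)\big]+\text{negligible}.
$$

We have $\mathbb E\sum_B\frac{|B|}nR_B\le R$. By concavity, the average over blocks obeys the same bound with $R$ in place of $R_B$. Finally, $\psi_L(R)\le e^{8A}\Psi_{d,L}(R)$ by Lemma 2.1(b). Choosing $\varepsilon$ small in terms of $A$ and $\eta$ completes the proof. ∎

## C Proofs of the results in Section 4

### C.1 Proof of Theorem 4.1

Apply Theorem 3.2 to $\ell(z,w)=\|g^*(w)-g_\theta(z)\|$, which is $K_*$-Lipschitz in $w$. Each coupling of $\hat q$ and $\gamma_d$ induces a coupling of $\hat\mu$ and $\mu$. Hence $W_1(\mu,\hat\mu)\le\mathcal T_{\gamma_d}(\hat q)$. The integrability condition holds if $\hat D<\infty$, and otherwise there is nothing to prove. ∎

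### C.2 Proof of Corollary 4.2

For $k\ge0$, let $R_k=(1+\varepsilon)^k/n$ and $\delta_k=2^{-k-1}\delta$. For each $k$, we can add unused Gaussian coordinates until $d\ge\max(R_k,L)$, without changing $\mu$. Apply Theorem 4.1 with $A=1$, accuracy $\varepsilon$, budget $R_k$ and failure probability $\delta_k$. Bound $\Psi$ by $\psi$, and take a union bound over $k$.

Given an encoder with $\hat R<\infty$, use the least $k$ with $R_k\ge\hat R$. Then $\psi_L(R_k)\le1/n+(1+\varepsilon)\psi_L(\hat R)$ and $k+1=O_\varepsilon(L+\hat R)$. By Lemma 2.1(c), the use of $\delta_k$ in place of $\delta$ adds

$$
O_\varepsilon\Big(\sqrt{(L+\hat R)/n}\Big)=O_\varepsilon\Big(n^{-1/2}\big(\sqrt L+\psi_L(\hat R)\big)\Big).
$$

Take $\varepsilon=\eta/4$ and $n$ large. ∎

## D Proofs of the results in Section 5

### D.1 Proof of Theorem 5.1

By scaling, take $K_*=1$. Fix $\varepsilon\in(0,1/5]$. All asymptotic notation below is uniform in $R$ and $d$, with constants depending on $A$ and $\varepsilon$.

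If $d>d':=\lceil8V/\varepsilon\rceil$, let $g^*$ project onto the first $d'$ coordinates. By Lemma 2.1(b), $\Psi_{d',L}(R)\ge e^{-\varepsilon}\Psi_{d,L}(R)$. At the cost of this factor, we may assume that $\mu=\gamma_d$ and $V/A\le d\le d'$.

**Step 1: geometry.** Let $r\ge V$ attain the maximum defining $\Psi_{d,L}(R)$, and let $G=\|U_d(r)-U_d(L)\|$. Parts (b) and (c) of Lemma 2.1 give $G\ge e^{-8A}r/\sqrt{8V}$. Also, $G\le2\sqrt d$, and $G\le\sqrt{2r}-\sqrt{2L}\le\sqrt{2(r-L)}$. Hence

$$
r\asymp r-L\asymp d,\qquad G\asymp\sqrt d.
$$

The second coordinates of $U_d(L)$ and $U_d(r)$ therefore differ by order $\sqrt d$. So the ray from $U_d(L)$ through $U_d(r)$ meets the horizontal axis at a point $(\varrho,0)$ with $0<\varrho=O(\sqrt d)$. Set

$$
t(u)=\sqrt{1-e^{-2u/d}},\qquad \varphi(t)=\sqrt{d+\varrho^2-2\varrho\sqrt d\,t}.
$$

Then $\varphi(t(u))=\|U_d(u)-(\varrho,0)\|$, and collinearity gives

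$$
\varphi(t(L))-\varphi(t(r))=G. \tag{D.1}
$$

The function $\varphi$ is decreasing and $O(\sqrt d)$ on $[-1,1]$, and $|\varphi(t)-\varphi(t')|=O(\sqrt{d|t-t'|})$. For every unit vector $v$ and every $x\ne0$,

$$
\Big|\,\|x-\varrho v\|-\varphi\big(\langle x/\|x\|,v\rangle\big)\Big|\le\big|\|x\|-\sqrt d\big|. \tag{D.2}
$$

The right-hand side is 1-Lipschitz in $x$, with Gaussian mean at most $\sqrt2$.

**Step 2: the codebook.** Let $\omega$ be uniform on the unit sphere. Then $\omega_1^2+\omega_2^2$ has law $\mathrm{Beta}(1,(d-2)/2)$, and the angle of $(\omega_1,\omega_2)$ is uniform and independent of it. Thus, for $0<\vartheta<\pi/2$,

$$
\mathbb P(\omega_1\ge t(u))\le e^{-u(1-2/d)},\qquad \mathbb P(\omega_1\ge t(u)\cos\vartheta)\ge\frac\vartheta\pi e^{-u}. \tag{D.3}
$$

Draw $N=\lceil e^r\rceil$ independent uniform unit vectors $v_j$. Apply (D.3) with $u=r-\sqrt d$ and $\vartheta=1/d$. For any fixed direction, some $v_j$ has inner product at least $t(r)-o(1)$ with it, except with probability at most $\exp(-e^{\sqrt d}/(\pi d))=o(1)$. By (D.2), we can therefore fix a codebook such that

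$$
\mathbb E_{x\sim\gamma_d}\min_j\|x-\varrho v_j\|\le\varphi(t(r))+o(\sqrt d). \tag{D.4}
$$

**Step 3: the networks.** Let $\rho=\sqrt{2\log N}\asymp\sqrt d$, and take the latent dimension to be $\lceil5\varepsilon^{-2}\log N\rceil=O(V)$. Hoeffding's inequality for normalized random sign vectors gives unit latent vectors $e_1,\dots,e_N$ with $|\langle e_j,e_{j'}\rangle|\le\varepsilon$ for $j\ne j'$. Define

$$
g_\theta(z)=\varrho\sum_jv_j\min\Big\{1,\ \frac1{\varepsilon\rho}\Big(\langle z,e_j\rangle-\max\big\{(1+3\varepsilon)\rho,\ \max_{j'\ne j}\langle z,e_{j'}\rangle\big\}\Big)_+\Big\}.
$$

At each point, at most one summand is nonzero. Hence $\|g_\theta\|\le\varrho$, and $g_\theta$ has Lipschitz constant at most $4\varrho/(\varepsilon\rho)=O(1)$. It does not depend on $S$.

Set

$$
k=\Big\lfloor\frac{nR}{(1+5\varepsilon)^2\log N}\Big\rfloor\le n,\qquad s=\frac kn.
$$

Since $R\ge1/L$ and $r\asymp V$, we have $s=(1-o(1))(1+5\varepsilon)^{-2}R/r$ and $s\gtrsim L^{-2}$.

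For $i\le k$, let $j(i)$ minimize $\|x_i-\varrho v_j\|$, and set $m_\phi(x_i)=(1+5\varepsilon)\rho\,e_{j(i)}$ and $y_i=\varrho v_{j(i)}$. For $i>k$, set $m_\phi(x_i)=0$ and $y_i=0$. Then

$$
\hat R=\frac1{2n}\sum_i\|m_\phi(x_i)\|^2=s(1+5\varepsilon)^2\log N\le R.
$$

For $u=e^{-6A-1}$, the chi-squared Chernoff bound gives $\mathbb P(\|x_1-x_2\|^2\le2ud)\le(eu)^{d/2}\le n^{-3}$. So, with probability at least $1-1/n$, the sample points are $\sqrt{2ud}$-separated. On this event, $m_\phi$ is $O(1)$-Lipschitz on the sample. Kirszbraun's theorem extends it to $\mathbb R^d$ with the same constant.

Write $z=m_\phi(x_i)+\xi$, with $\xi$ standard Gaussian. Except with probability at most $4N^{-\varepsilon^2}$, we have $\max_j|\langle\xi,e_j\rangle|\le(1+\varepsilon)\rho$ and, if $i\le k$, also $|\langle\xi,e_{j(i)}\rangle|\le\varepsilon\rho$. On this event, for $i\le k$, the score $\langle z,e_{j(i)}\rangle$ is at least $(1+4\varepsilon)\rho$ and all other scores are at most $(1+3\varepsilon)\rho$. For $i>k$, all scores are below $(1+3\varepsilon)\rho$. In both cases, $g_\theta(z)=y_i$.

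Let $\nu=\frac1n\sum_i\delta_{y_i}$ and $D_0=\frac1n\sum_i\|x_i-y_i\|$. Since $N\ge n$,

$$
W_1(\mu,\hat\mu)-\hat D\ge W_1(\gamma_d,\nu)-D_0-16\varrho n^{-\varepsilon^2}. \tag{D.5}
$$

**Step 4: the two costs.** The quantity $D_0$ is an $n^{-1/2}$-Lipschitz function of $S$. By (D.4), with probability at least $1-1/n$,

$$
D_0\le s\big(\varphi(t(r))+o(\sqrt d)\big)+(1-s)\mathbb E_{\gamma_d}\|x\|+\sqrt{2L/n}. \tag{D.6}
$$

Disintegrate an optimal coupling of $\gamma_d$ and $\nu$, splitting repeated atoms equally. This gives probability measures $\pi_i$ with

$$
\frac1n\sum_i\pi_i=\gamma_d,\qquad W_1(\gamma_d,\nu)=\frac1n\sum_i\mathbb E_{\pi_i}\|x-y_i\|.
$$

Since $\pi_i\le n\gamma_d$, (D.3) gives, for $i\le k$,

$$
\pi_i\Big(\langle x/\|x\|,v_{j(i)}\rangle\ge t(L+\sqrt d)\Big)\le ne^{-(L+\sqrt d)(1-2/d)}=o(1).
$$

By (D.2), it follows that

$$
\mathbb E_{\pi_i}\|x-y_i\|\ge\varphi(t(L))-o(\sqrt d)-\mathbb E_{\pi_i}\big|\|x\|-\sqrt d\big|.
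$$

Let $\bar\pi=\frac1k\sum_{i\le k}\pi_i\le\gamma_d/s$. The indices $i>k$ contribute exactly $\mathbb E_{\gamma_d}\|x\|-s\,\mathbb E_{\bar\pi}\|x\|$ to the transport cost. Apply (A.1) to $\bar\pi$ with the functions $\|x\|$ and $|\|x\|-\sqrt d|$. Since $\sqrt{2\log(1/s)}=o(\sqrt d)$, we get

$$
W_1(\gamma_d,\nu)\ge s\big(\varphi(t(L))-o(\sqrt d)\big)+(1-s)\mathbb E_{\gamma_d}\|x\|. \tag{D.7}
$$

Because $s\gtrsim L^{-2}$, the terms $16\varrho n^{-\varepsilon^2}$ and $\sqrt{2L/n}$ are $o(s\sqrt d)$. Combining (D.1) with (D.5)–(D.7) and $G\asymp\sqrt d$, we find that with probability at least $1-2/n$,

$$
W_1(\mu,\hat\mu)-\hat D\ge(1-o(1))\,sG=\frac{1-o(1)}{(1+5\varepsilon)^2}\,\Psi_{d,L}(R).
$$

Choose $\varepsilon$ so that $e^{-\varepsilon}(1+5\varepsilon)^{-2}>1-\eta$. ∎

### D.2 Proof of Corollary 5.2

We always have $\psi_L(R)\le R/\sqrt{8L}$. For $b>1$, the claim therefore follows from Corollary 4.2 with $1+\eta\le b$.

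For $b<1$, direct maximization gives

$$
\sup_{R\ge0}\Big[(1+\eta)\psi_L(R)-\frac{bR}{\sqrt{8L}}\Big]=(1+\eta)\Big(\frac{1+\eta}b-1\Big)\sqrt{2L}.
$$

Corollary 4.2 then gives the upper bound, since $\eta$ is arbitrary.

For the lower bound, apply Theorem 5.1 with $R=4L/b^2$ and $d=\lceil L^2\rceil$. By Lemma 2.1(b), $\Psi_{d,L}(R)=(2/b-1+o(1))\sqrt{2L}$, while $\beta\hat R\le\beta R=K_*\sqrt{2L}/b$. The event of Theorem 5.1 has probability greater than $\delta$ for large $n$. Hence

$$
\Gamma_n\ge\big((1-\eta)(2/b-1)-1/b-o(1)\big)K_*\sqrt{2L},
$$

and letting $\eta\downarrow0$ completes the proof. ∎
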